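\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[english]{babel}
\usepackage[a4paper, hcentering]{geometry}
\usepackage{amsthm, mathtools, amssymb}
\usepackage[ruled, lined, linesnumbered]{algorithm2e}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\DeclareMathOperator{\E}{\mathbb E}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Div}{Div}
\newcommand{\R}{\mathbb R}
\newcommand{\Prob}{\mathbb P}
\newcommand{\G}{\mathcal G}
\newcommand{\nd}{\mathsf{d\mkern-1.0mu{l}}}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{\textbf{The Size of Scenario Trees for Log-Concave Processes}}
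\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a process of total dimension~$m$ with Lipschitz kernels, Pflug and Pichler reach nested distance~$\delta$ with $\mathcal O(\delta^{-m})$ scenarios, using trees whose branching depends on the stage only. We determine how far this extends to processes with a log-concave joint density, whose support need not be a product and whose kernels need not be Lipschitz.

For fixed stage dimensions, bounded variance and every order $r\ge1$ of the nested distance, we find the worst-case number of scenarios and the worst-case branching at each stage, up to logarithmic factors. With three or more stages, the exponent is~$m$ if and only if $r\le2$. Beyond this threshold it is unbounded in~$r$, although Zador's exponent remains~$m$. For three scalar stages it is $2+r/2$. Moreover, if the penultimate stage has dimension~$k$ and $r(k-1)>2k$, then equal branching within each stage costs an additional power of $1/\delta$. A single concave density on a convex body attains all lower bounds.
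\end{abstract}

\noindent\textbf{Classification:} 90C15, 49Q22, 52A27

\section{Introduction and Mathematical Setting}
Log-concave distributions have been a standard model in stochastic programming since \citet{Prekopa}. They include the normal and exponential laws and the uniform distribution on any convex body. Their discretization in the Wasserstein distance is well understood. By Zador's theorem \citep[Theorem~6.2]{GrafLuschgy}, accuracy~$\delta$ in~$\R^m$ takes of the order of $\delta^{-m}$ points, whatever the order~$r$ of the distance.

A multistage program calls for a tree, and for the \emph{nested distance} of \citet{Pflug2009} and \citet{PflugPichler2012}, which also compares conditional distributions. Building on \citet{Mirkov}, \citet[Proposition~1.13]{PflugPichler2026} obtain trees with of the order of $\delta^{-m_t}$ branches per node at a stage of dimension~$m_t$. The total is again $\delta^{-m}$. Their result has two restrictions. The kernels must be Lipschitz in the history, with constant expansion coefficients, and the optimization runs over \emph{elementary} trees, in which all nodes of a stage have equally many children. The Lipschitz condition fails already for the uniform distribution on a disc, and the authors name non-product spaces and state-dependent expansion as directions for further work.

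Regularity of the kernels is common in this literature. Lipschitz kernels underlie the rates for adapted empirical measures in \citet{Backhoff} and the comparison of the nested and Wasserstein distances in \citet{Blanchet}, while \citet{Acciaio} work with Sobolev densities. In continuous time, \citet{HeYuan} construct diffusions for which adapted quantization is slower than classical quantization. These results do not decide whether convexity can take the place of the Lipschitz condition.

This paper answers that question for every order~$r$ and all stage dimensions. The main result is a \emph{lower bound} (Theorem~\ref{thm:lower}): a concave density on a convex body can require polynomially more than $\delta^{-m}$ scenarios for every $r>2$, as soon as there are three stages. A \emph{matching construction} (Theorem~\ref{thm:upper}) shows that no log-concave process is worse, up to logarithmic factors. Together they also give the exact worst-case price of using elementary trees.
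\bigskip

We fix the notation and state the results in the rest of this section. Section~\ref{sec:lower} proves the lower bound, and Section~\ref{sec:upper} constructs the trees.

\subsection{Scenario trees and the nested distance}
Let $T\ge2$ and let $\xi=(\xi_1,\dots,\xi_T)$, with $\xi_t\in\R^{m_t}$, have law~$P$ and kernels $P_t(\,\cdot\mid\xi_{:t-1})$. Here $\xi_{:t}\coloneqq(\xi_1,\dots,\xi_t)$. Set $m_{:t}\coloneqq m_1+\dots+m_t$ and $m\coloneqq m_{:T}$. We use Euclidean norms and the path distance $d(x,y)\coloneqq\sum_t|x_t-y_t|$, and write $w_r$ for the Wasserstein distance.

\begin{definition}[Nested distance]
A coupling $(\xi,\tilde\xi)$ of $P$ and $\tilde P$ is \emph{nested} if, for every~$t$ and given $(\xi_{:t-1},\tilde\xi_{:t-1})$, the variable $\xi_t$ has law $P_t(\,\cdot\mid\xi_{:t-1})$ and $\tilde\xi_t$ has law $\tilde P_t(\,\cdot\mid\tilde\xi_{:t-1})$. For $1\le r<\infty$, the metric $\nd_r(P,\tilde P)$ is the infimum of $\bigl(\E d(\xi,\tilde\xi)^r\bigr)^{1/r}$ over all nested couplings.
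\end{definition}

By the tower property, under a nested coupling the entire future of either process has the same law given the joint history as given its own history.

A \emph{tree} is a finitely supported law~$\tilde P$. Its nodes at stage~$t$ are the possible values of $\tilde\xi_{:t}$. We write $N$ for the number of leaves and $n_t$ for the largest number of children of a node at stage $t-1$. An elementary tree has $N=n_1\cdots n_T$.

\begin{remark}[Trees given by labels]\label{rem:labels}
Let $\xi$ and finitely valued labels $I_1,\dots,I_T$ be adapted to some filtration. Suppose that, given the past of this filtration, $\xi_t$ has law $P_t(\,\cdot\mid\xi_{:t-1})$ and the law of $I_t$ depends on $I_{:t-1}$ only. If each $\tilde\xi_t$ is an injective function of $I_{:t}$, then $(\xi,\tilde\xi)$ is nested. An arbitrarily small perturbation of the values ensures injectivity, so we shall not insist on it. By duplicating children together with their subtrees, any tree can likewise be made elementary with the same numbers~$n_t$ and an arbitrarily small additional error.
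\end{remark}

Throughout, $0<\delta<1/3$. Positive constants $c$ and $C$ depend only on $r$, $T$ and $m_1,\dots,m_T$, and may change from line to line. We write
\[
A\lesssim B\quad\text{if}\quad A\le C\,(\log\delta^{-1})^{C}\,B.
\]

\subsection{The number of leaves}
With $\lambda\coloneqq\max\{1,r/2\}$, define the stage exponents
\begin{equation}\label{eq:alpha}
\alpha_t\coloneqq
\begin{cases}
\lambda\,m_t & \text{if } t\le T-2,\\
\max\{m_{T-1},\ \lambda\,(m_{T-1}-1)\} & \text{if } t=T-1,\\
m_T & \text{if } t=T,
\end{cases}
\end{equation}
and the total exponents
\begin{equation}\label{eq:beta}
\alpha\coloneqq\sum_{t=1}^T\alpha_t,\qquad
\beta\coloneqq\lambda\,m_{:T-2}+\max\{m_{T-1}+m_T,\ \lambda\,(m_{T-1}-1)\}.
\end{equation}
Then $m\le\beta\le\alpha$, with equality throughout for $r\le2$.

\begin{theorem}[Lower bound]\label{thm:lower}
For all $T\ge2$ and $m_1,\dots,m_T$ there is a law $P^*$ on a convex body in~$\R^m$ whose density is concave, smooth in the interior and bounded between positive constants, and which has the following property. For every $r\ge1$ and every~$\delta$, each tree with $\nd_r(P^*,\tilde P)\le\delta$ satisfies
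\[
N\gtrsim\delta^{-\beta}\qquad\text{and}\qquad n_t\gtrsim\delta^{-\alpha_t},\quad t=1,\dots,T.
\]
If $m_T\ge2$, then $P^*$ can be taken to be the uniform distribution on a convex body.
\end{theorem}

\begin{theorem}[Matching trees]\label{thm:upper}
Let $P$ have a log-concave density on $\R^m$ with $\E|\xi-\E\xi|^2\le1$. For every $r\ge1$ and every~$\delta$ there is a tree with $\nd_r(P,\tilde P)\le\delta$,
\[
N\lesssim\delta^{-\beta}\qquad\text{and}\qquad n_t\lesssim\delta^{-\alpha_t},\quad t=1,\dots,T.
\]
\end{theorem}

For $r\le2$, the proofs give both theorems without logarithmic factors. A concave density is log-concave, so Theorem~\ref{thm:upper} applies to $P^*$ after scaling. With Remark~\ref{rem:labels} we obtain the following.

\begin{corollary}[Exact exponents]\label{cor:main}
Over the laws in Theorem~\ref{thm:upper}, the worst-case number of leaves needed for accuracy~$\delta$ is $\delta^{-\beta}$ for arbitrary trees and $\delta^{-\alpha}$ for elementary trees, up to logarithmic factors. Moreover:
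\begin{enumerate}
\item[(i)] For $T\ge3$, we have $\beta>m$ if and only if $r>2$. For $T=2$, we have $\beta>m$ if and only if $r\,(m_1-1)>2m$.
\item[(ii)] We have $\alpha>\beta$ if and only if $r\,(m_{T-1}-1)>2m_{T-1}$. In that case
\[
\alpha-\beta=\min\bigl\{m_T,\ \tfrac r2(m_{T-1}-1)-m_{T-1}\bigr\}.
\]
\end{enumerate}
\end{corollary}

For three scalar stages and $r\ge2$, the exponent is $2+r/2$. For $(m_1,m_2)=(3,2)$ and $r=5$, there is a convex body in $\R^5$ whose uniform distribution needs $\delta^{-5}$ leaves in a general tree, but $\delta^{-7}$ in an elementary one, again up to logarithmic factors.

\section{Lower bounds}\label{sec:lower}
The threshold $r=2$ comes from curvature. A boundary layer of depth~$h$ of a paraboloid has mass of order~$h$ and contains disjoint caps of width~$\sqrt h$. Concavity permits the last kernel to be chosen almost freely on each cap, and we let it encode the position of the cap. A tree must reproduce these kernels when $h$ is somewhat larger than~$\delta^r$. The nested constraints then force the \emph{earlier} nodes to know the history with precision $\sqrt h\approx\delta^{r/2}$, even on the paths that never enter the layer.

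Independent modifications on disjoint caps go back to the entropy bounds for convex sets of \citet{Dudley} and \citet{Bronshtein}. Lower bounds for adapted quantization from many separated conditional laws, placed at infinitely many scales, appear in \citet{HeYuan}.

\subsection{A concave density}
Let $p\coloneqq m_{:T-1}-1$ and write $\xi_{:T-1}=(x,y)$, where $x\in\R^p$ and $y$ is the last coordinate of $\xi_{T-1}$. Let $z$ be the first coordinate of~$\xi_T$. Define a convex body and the depth in it by
\[
B\coloneqq\bigl\{(x,y)\colon x\in[0,1]^p,\ |x|^2\le y\le p+1\bigr\},\qquad s\coloneqq y-|x|^2.
\]
Enumerate the binary digits of the coordinates of $x$ as signs $\sigma_1(x),\sigma_2(x),\ldots\in\{\pm1\}$, beginning with all first digits, then all second digits, and so on. The signs $\sigma_1,\dots,\sigma_{jp}$ thus identify the dyadic cube of side $2^{-j}$ containing~$x$.

Fix a smooth function $\chi\colon\R^p\times\R\to[0,1]$ with compact support in $(0,1)^p\times(\frac14,1)$ which equals~$1$ on $[\frac14,\frac34]^p\times[\frac12,\frac34]$. With $\{\cdot\}$ the coordinate-wise fractional part, set for $j\ge1$
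\[
\chi_j(x,y)\coloneqq\chi\bigl(\{2^jx\},4^js\bigr),\qquad
G_j\coloneqq\bigl\{(x,y)\in B\colon\{2^jx\}\in[\tfrac14,\tfrac34]^p,\ 4^js\in[\tfrac12,\tfrac34]\bigr\}.
\]
The functions $\chi_j$ have disjoint supports, and $\chi_j=1$ on~$G_j$. On $B\times[-\frac12,\frac12]$ define
\begin{equation}\label{eq:Phi}
\Phi(x,y,z)\coloneqq4-z^2-\sum_{j\ge1}\frac{e^{-4^js}}{j^2}
+\gamma\sum_{j\ge1}\frac{\chi_j(x,y)}{j^3}\sum_{\ell=1}^{jp}\sigma_\ell(x)\sin(2\pi\ell z).
\end{equation}

\begin{lemma}[Concavity]\label{lem:concave}
For sufficiently small $\gamma=\gamma(p)>0$, the function $\Phi$ is continuous, concave and smooth in the interior, and $1\le\Phi\le5$.
\end{lemma}
\begin{proof}
Each summand is smooth, since $\chi_j$ vanishes near the jumps of $\sigma_1,\dots,\sigma_{jp}$. Both series converge uniformly, and locally uniformly with all derivatives on $\{s>0\}$. The bounds on $\Phi$ hold once $\gamma p\le1$.

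Let primes denote derivatives along a straight line in $(x,y,z)$, and put
\[
Q_j\coloneqq4^j|x'|^2+16^j(s')^2.
\]
As $s''=-2|x'|^2$, we have
\[
\bigl(e^{-4^js}\bigr)''=e^{-4^js}\bigl(16^j(s')^2+2\cdot4^j|x'|^2\bigr)\ge e^{-4^js}Q_j.
\]
The sum of the first three terms in~\eqref{eq:Phi} is therefore concave. On the support of $\chi_j$, where $4^js\le1$, its second derivative is at most
\begin{equation}\label{eq:margin}
-2(z')^2-e^{-1}j^{-2}Q_j.
\end{equation}
In the rest of this proof, $C$ depends on $p$ only. The chain rule gives $|\chi_j'|\le CQ_j^{1/2}$ and $|\chi_j''|\le CQ_j$. The inner sum in~\eqref{eq:Phi} and its first two derivatives in~$z$ are bounded by $Cj$, $Cj^2$ and $Cj^3$. On the support of $\chi_j$, the second derivative of the last term in~\eqref{eq:Phi} is thus at most
\[
C\gamma j^{-3}\bigl(jQ_j+j^2Q_j^{1/2}|z'|+j^3(z')^2\bigr)\le C\gamma\bigl(j^{-2}Q_j+(z')^2\bigr).
\]
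For small $\gamma$ this is absorbed by~\eqref{eq:margin}, for all~$j$ at once.
\end{proof}

Let $P^*$ have density proportional to $\Phi(x,y,z)$ on $B\times[-\frac12,\frac12]^{m_T}$. If $m_T\ge2$, we may instead take the uniform distribution on the convex body
\[
\bigl\{(x,y,z,u)\colon(x,y)\in B,\ |z|\le\tfrac12,\ 0\le u\le\Phi(x,y,z)\bigr\}\times[0,1]^{m_T-2}.
\]
The law of $(x,y,z)$ is the same in both cases, and everything below applies to both.

The marginal density of $\xi_{:t}$ lies between positive constants on its support, for every~$t$. Hence all kernels have densities bounded by~$C$. For $0\le t\le T-2$, let $H_t$ be the event that all coordinates of $\{2^j\xi_{:t}\}$ lie in $[\frac14,\frac34]$; thus $H_0$ is the sure event. The lower bounds on the densities give a constant $c_0\in(0,1)$, independent of~$j$, with
\begin{equation}\label{eq:mass}
P^*(H_t)\ge c_0\qquad\text{and}\qquad P^*(\xi_{:T-1}\in G_j\mid\xi_{:t})\ge c_04^{-j}\ \text{ on }H_t.
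\end{equation}

The digits of $x$ can be read from the conditional moments $g_\ell\coloneqq\E[\sin(2\pi\ell z)\mid x,y]$. The first three terms in~\eqref{eq:Phi} are even in~$z$, so orthogonality of the sines yields
\[
g_\ell=\frac{\gamma\,\sigma_\ell(x)}{2\int\Phi(x,y,z)\,\mathrm dz}\sum_{j\colon jp\ge\ell}\frac{\chi_j(x,y)}{j^3}.
\]
With $\tau_j\coloneqq\gamma/(20j^3)$, it follows that
\begin{equation}\label{eq:signs}
\sigma_\ell(x)\,g_\ell\ge0\ \text{ on }B,\qquad
\sigma_\ell(x)\,g_\ell\ge2\tau_j\ \text{ on $G_j$ for }\ell\le jp.
\end{equation}

\subsection{Counting nodes and leaves}
\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Fix a nested coupling with $\E d(\xi,\tilde\xi)^r\le(2\delta)^r$, and let $\G_t\coloneqq\sigma(\xi_{:t},\tilde\xi_{:t})$. Since $N\ge1$ and $n_t\ge1$, we may assume that $\delta$ is small.

\emph{Step 1: volume bounds.} With probability at least $1/2$ we have $d(\xi,\tilde\xi)\le4\delta$. This confines $\xi$ to $N$ balls of radius $4\delta$. Given $\G_{t-1}$, it confines $\xi_t$ to $n_t$ such balls in $\R^{m_t}$. The densities are bounded, so
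\begin{equation}\label{eq:volume}
N\ge c\,\delta^{-m}\qquad\text{and}\qquad n_t\ge c\,\delta^{-m_t}.
\end{equation}
This settles the cases $r\le2$ and $p=0$, which we now exclude.

\emph{Step 2: choice of the scale.} Let $\tilde z$ be the first coordinate of $\tilde\xi_T$, and set
\[
\tilde g_\ell\coloneqq\E[\sin(2\pi\ell\tilde z)\mid\tilde\xi_{:T-1}],\qquad
\Delta\coloneqq\E[d(\xi,\tilde\xi)\mid\G_{T-1}].
\]
As the coupling is nested, both $g_\ell$ and $\tilde g_\ell$ are conditional expectations given $\G_{T-1}$. Therefore $|g_\ell-\tilde g_\ell|\le2\pi\ell\,\Delta$. By the inequalities of Jensen and Markov, the event $\mathcal B\coloneqq\{2\pi jp\,\Delta\ge\tau_j\}$ has probability at most $(C_0j^4\delta)^r$, with a constant~$C_0$. Choose the largest integer $j$ with $(C_0j^4\delta)^r\le c_0^2\,4^{-j-1}$. Then $1\le j\le C\log\delta^{-1}$, and
\begin{equation}\label{eq:scale}
\Prob(\mathcal B)\le c_0^2\,4^{-j-1},\qquad 2^j\ge c\,\delta^{-r/2}(\log\delta^{-1})^{-2r}.
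\end{equation}
From here on, a cube means a dyadic cube of side $2^{-j}$.

\emph{Step 3: the penultimate stage.} Say that a node at stage $T-1$ \emph{shows} the cube $a\subset[0,1]^p$ if $\sigma_\ell(a)\,\tilde g_\ell>\tau_j$ for all $\ell\le jp$. A node shows at most one cube. Outside $\mathcal B$ we have $|g_\ell-\tilde g_\ell|<\tau_j$ for all $\ell\le jp$. By~\eqref{eq:signs}, the following statements hold outside~$\mathcal B$:
\begin{enumerate}
\item[(a)] If $\tilde\xi_{:T-1}$ shows a cube, then this cube contains~$x$.
\item[(b)] If $\xi_{:T-1}\in G_j$, then $\tilde\xi_{:T-1}$ shows the cube containing~$x$.
\end{enumerate}
The event $\{\xi_{:T-1}\in G_j\}\setminus\mathcal B$ has probability at least $c_04^{-j}/2$, by~\eqref{eq:mass} and~\eqref{eq:scale}. On it, $s\le4^{-j}$ and $x$ lies in one of the at most $N$ cubes shown in the tree. This confines $\xi_{:T-1}$ to a set of volume at most $N2^{-jp}4^{-j}$. Given $\G_{T-2}$, only the cubes shown by the children of $\tilde\xi_{:T-2}$ are available, and $\xi_{T-1}$ is confined to a set of volume at most $n_{T-1}2^{-j(m_{T-1}-1)}4^{-j}$. Consequently,
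\begin{equation}\label{eq:penultimate}
N\ge c\,2^{jp}\qquad\text{and}\qquad n_{T-1}\ge c\,2^{j(m_{T-1}-1)}.
\end{equation}

\emph{Step 4: the earlier stages.} Let $1\le t\le T-2$, and let $A_t\subset[0,1]^{m_{:t}}$ be the cube containing~$\xi_{:t}$. For a cube $b\subset[0,1]^{m_{:t}}$ set
\[
q(b)\coloneqq\tilde P\bigl(\tilde\xi_{:T-1}\text{ shows a cube that projects onto }b\bigm|\tilde\xi_{:t}\bigr).
\]
Let $\tilde A_t$ be a maximizer of~$q$, with ties broken by a fixed rule. It is a function of the node $\tilde\xi_{:t}$ alone. Since the coupling is nested, $q(b)$ and the conditional probability in~\eqref{eq:mass} are unchanged if we condition on $\G_t$ instead. With $\varphi\coloneqq\Prob(\mathcal B\mid\G_t)$, statements (a) and~(b) thus give
\[
\sum_{b\ne A_t}q(b)\le\varphi\qquad\text{and}\qquad q(A_t)\ge c_04^{-j}-\varphi\ \text{ on }H_t.
\]
Hence $\tilde A_t=A_t$ on $H_t\cap\{\varphi<c_04^{-j}/2\}$. By~\eqref{eq:scale} and Markov's inequality, $\Prob(\varphi\ge c_04^{-j}/2)\le c_0/2$, and so
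\begin{equation}\label{eq:decode}
\Prob(\xi_{:t}\in\tilde A_t)\ge c_0/2.
\end{equation}
Given $\G_{t-1}$, the cube $\tilde A_t$ takes at most $n_t$ values. The probability in~\eqref{eq:decode} is therefore at most $Cn_t2^{-jm_t}$, which proves
\begin{equation}\label{eq:early}
n_t\ge c\,2^{jm_t},\qquad t\le T-2.
\end{equation}

\emph{Step 5: the leaves.} Let $T\ge3$. By~\eqref{eq:decode} and Markov's inequality, with probability at least $c_0/4$ we have both $\xi_{:T-2}\in\tilde A_{T-2}$ and $d(\xi,\tilde\xi)\le8\delta/c_0$. For each leaf, these two conditions confine $\xi$ to a set of volume at most $C2^{-jm_{:T-2}}\delta^{m_{T-1}+m_T}$. Thus
\begin{equation}\label{eq:leaves}
N\ge c\,2^{jm_{:T-2}}\,\delta^{-m_{T-1}-m_T}.
\end{equation}
For $T=2$ this is~\eqref{eq:volume}. Insert the bound~\eqref{eq:scale} for $2^j$ in~\eqref{eq:penultimate}, \eqref{eq:early} and~\eqref{eq:leaves}, and recall that $p=m_{:T-2}+m_{T-1}-1$. Together with~\eqref{eq:volume}, this gives all the exponents in~\eqref{eq:alpha} and~\eqref{eq:beta}.
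\end{proof}

\begin{remark}[Comparison with random trees]
Theorem~\ref{thm:lower} applies to every realization of a randomly sampled tree. Proposition~2.3 and Corollary~2.4 of \citet{PflugPichler2026} state that sampling needs only $\delta^{-2T}$ leaves, up to logarithmic factors, in any dimension. For $m>2T$ this already conflicts with the classical volume bound~\eqref{eq:volume}, which also holds for the uniform distribution on a cube. Their count retains only the first of the two sample size conditions in their Theorem~2.2.
\end{remark}

\section{Optimal trees}\label{sec:upper}
We combine two constructions. The first $T-2$ stages are discretized along conditional quantiles. The last two stages use a covering adapted to the boundary of the support, with fewer children at nodes close to the boundary.

Log-concave densities $f=e^{-V}$ are taken upper semicontinuous. We need two standard estimates.

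\begin{lemma}[Tails]\label{lem:tails}
Let $\xi$ have a log-concave density $e^{-V}$ on $\R^m$, with $\E\xi=0$ and $\E|\xi|^2=\sigma^2$. Set $U\coloneqq V-\min V$. Then $\E e^{U(\xi)/2}\le2^m$, and $|x|\le2\sigma\,(U(x)+4m)$ for all~$x$.
\end{lemma}
\begin{proof}
At a minimizer $x_0$, convexity gives $U(x_0+u/2)\le U(x_0+u)/2$. Hence $\int e^{-U/2}\le2^m\int e^{-U}$, which is the first claim. Next, let $U(x)<\infty$ and $\kappa\coloneqq1/(U(x)+4m)$. We have $f((1-\kappa)y+\kappa x)\ge e^{-\kappa U(x)}f(y)$ for all~$y$. So $(1-\kappa)\xi+\kappa x$ has a density bounded by $(1-\kappa)^{-m}e^{\kappa U(x)}f\le e f$. Its mean is $\kappa x$, whence $\kappa^2|x|^2\le e\sigma^2$.
\end{proof}

\subsection{Quantile trees}
Let $Z\in(0,1)^m$ have independent coordinates with density $\rho(z)=630\,z^4(1-z)^4$ and distribution function~$H$. Let $S$ be the Knothe--Rosenblatt map with $S(Z)\sim P$. Its $i$-th coordinate is the quantile at level $H(Z_i)$ of the conditional law of the $i$-th coordinate given the preceding ones. Divide $(0,1)$ into $n$ equal intervals, and let $I$ be the resulting grid cell that contains~$Z$.

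The following auxiliary estimate rests on the identity that \citet[Section~2]{Kolesnikov} uses for triangular maps onto \emph{uniformly} log-concave measures. We insert weights to dispense with uniform convexity, in the spirit of the weighted $L^2$ estimates of \citet{DonnellyFefferman}.

\begin{lemma}[Mean-square error]\label{lem:quantile}
Let $P$ have a log-concave density with $\E|\xi-\E\xi|^2=\sigma^2$, and set $\bar S\coloneqq\E[S(Z)\mid I]$. Then $\E|S(Z)-\bar S|^2\le C\sigma^2n^{-2}$.
\end{lemma}
\begin{proof}
In this proof, subscripts refer to scalar coordinates. Assume first that $P$ is supported on a closed box, on which $V$ is smooth. Translate so that $\E\xi=0$.

\emph{Step 1: an identity.} The Knothe--Rosenblatt map $R$ from the uniform law on $[0,1]^m$ to $P$ is a smooth triangular diffeomorphism of closed boxes, and it maps each face to the corresponding face. Fix $i$ and a smooth function $a$ on $[0,1]$ with $a(0)=a(1)=0$. Define a vector field by
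\[
v(R(u))\coloneqq a(u_i)\,\partial_iR(u).
\]
The component $v_k$ depends on $x_1,\dots,x_k$ only and vanishes on the two faces on which $x_k$ is constant. So $v$ is tangent to all faces, and hence so is $\dot v\coloneqq(Dv)v$.

Write $\Div X\coloneqq\operatorname{div}X-X\cdot\nabla V$. For tangent fields $X$ and smooth $\psi$, the divergence theorem gives $\E[\psi\Div X]=-\E[X\cdot\nabla\psi]$ under~$P$. Put $g\coloneqq\Div v$. Integrating by parts in $u_i$ shows that $g(R(u))=a'(u_i)$. Differentiation gives
\[
\Div\dot v=v\cdot\nabla g+\Gamma,\qquad
\Gamma\coloneqq\nabla^2V(v,v)+\operatorname{tr}\bigl((Dv)^2\bigr)=\nabla^2V(v,v)+\sum_k(\partial_kv_k)^2,
\]
where the last equality holds because $Dv$ is triangular. Both parts of $\Gamma$ are nonnegative. Multiply by~$\psi$, integrate by parts, and use $\dot v\cdot\nabla\psi=v\cdot\nabla(v\cdot\nabla\psi)-\nabla^2\psi(v,v)$ to obtain
\begin{equation}\label{eq:identity}
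\E[\psi\,\Gamma]=\E\bigl[\nabla^2\psi(v,v)+2g\,v\cdot\nabla\psi+\psi g^2\bigr].
\end{equation}

\emph{Step 2: three weights.} The choice $\psi=1$ gives $\E\Gamma=\E g^2$. The function $\theta\coloneqq v\cdot\nabla V=\operatorname{div}v-g$ satisfies $\theta^2\le2m\Gamma+2g^2$, so $\E\theta^2\le C\E g^2$.

Next take $\psi=W^2$ with $W\coloneqq U+4m\ge4$. Then~\eqref{eq:identity} yields
\[
\E[W^2\Gamma]\le\E\bigl[2W\Gamma+2\theta^2+4Wg\theta+W^2g^2\bigr]
\le\E\bigl[\tfrac12W^2\Gamma+4\theta^2+3W^2g^2\bigr],
\]
and therefore $\E[W^2\Gamma]\le C\E[W^2g^2]$.

Finally take $\psi=|x|^2/2$ and use $2|g\,v\cdot x|\le|v|^2/2+2g^2|x|^2$. With both parts of Lemma~\ref{lem:tails} and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:energy}
\int a(u_i)^2|\partial_iR|^2\,\mathrm du=\E|v|^2\le\E\bigl[|x|^2(\Gamma+3g^2)\bigr]
\le C\sigma^2\E[W^2g^2]\le C\sigma^2\|a'\|_{L^4}^2.
\end{equation}

\emph{Step 3: the cells.} By approximation, the bound between the outer terms of~\eqref{eq:energy} extends to $a=\rho\circ H^{-1}$. Indeed, this function vanishes at $0$ and~$1$, and $\|a'\|_{L^4}^4=\int|\rho'/\rho|^4\rho<\infty$. Since $S(z)=R(H(z_1),\dots,H(z_m))$, we get $\E|\partial_iS(Z)|^2\le C\sigma^2$.

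A law with unimodal density $q$ and distribution function $G$ on an interval of length $1/n$ satisfies the Poincar\'e inequality
\[
\operatorname{Var}h\le n^{-1}\int(h')^2\,G(1-G)\le n^{-2}\int(h')^2q.
\]
Given $I$, the law of $Z$ is a product of such laws. The inequality tensorizes, so $\E|S(Z)-\bar S|^2\le n^{-2}\sum_i\E|\partial_iS(Z)|^2\le C\sigma^2n^{-2}$.

\emph{Step 4: general densities.} Mollify the convex Lipschitz function $\inf_y\{V(y)+k|x-y|\}$ at scale $k^{-2}$ to obtain~$V_k$. Let $P^k$ have density proportional to $e^{-V_k}$ on $[-k,k]^m$. We have $V_k\to V$ pointwise, and for large $k$ the functions $V_k$ have a common minorant of linear growth. Hence $P^k\to P$ in total variation and with second moments. For absolutely continuous targets, convergence in total variation implies convergence in probability of the Knothe--Rosenblatt maps \citep{BKM}. Now $2\E|S(Z)-\bar S|^2=\E|S(Z)-S(Z')|^2$, where $Z'$ is an independent copy of $Z$ given~$I$. Fatou's lemma completes the proof.
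\end{proof}

\subsection{Two-stage trees}
For $J\ge m$, call a log-concave density $f$ \emph{$J$-regular} if its support is a convex body $L$ of diameter at most~$J$ and $\max_Lf\le e^J\inf_Lf$. Conditioning on initial coordinates, at an interior point of their range, preserves this property.

In this subsection, $(X,Y)\in\R^k\times\R^l$ has a $J$-regular density~$f$, with $k+l\le m$. Let $K$ be the projection of $L$ to~$\R^k$, and let $\nu_x$ be the law of $Y$ given $X=x$. The next lemma provides a state-dependent expansion coefficient: the kernel is Lipschitz relative to the room that $K$ leaves in the given direction.

\begin{lemma}[State-dependent expansion]\label{lem:kernel}
If $x\in\operatorname{int}K$, $x\pm v\in K$ and $0<\varepsilon\le1/2$, then
\[
w_\infty(\nu_x,\nu_{x+\varepsilon v})\le CJ^2\varepsilon.
\]
\end{lemma}
\begin{proof}
The left side is at most $J$, so assume $\varepsilon J\le1$. Write $x'\coloneqq x+\varepsilon v$, $\nu\coloneqq\nu_x$ and $\nu'\coloneqq\nu_{x'}$. Let $A^b$ denote the Minkowski sum of $A$ and the closed ball of radius~$b$.

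Choose $y_+$ with $(x+v,y_+)\in L$. Log-concavity and regularity give
\[
f\bigl(x',(1-\varepsilon)y+\varepsilon y_+\bigr)\ge e^{-\varepsilon J}f(x,y).
\]
The homothety in the second argument moves points of the support of $\nu$ by at most $\varepsilon J$, and its Jacobian is $(1-\varepsilon)^l\ge e^{-2\varepsilon J}$. For open or closed $A$ we thus have
\[
\int_{A^{\varepsilon J}}f(x',y)\,\mathrm dy\ge e^{-3\varepsilon J}\int_Af(x,y)\,\mathrm dy.
\]
The same holds with $x$ and $x'$ exchanged, because $x=(1-\varepsilon')x'+\varepsilon'(x-v)$ with $\varepsilon'=\varepsilon/(1+\varepsilon)\le\varepsilon$. The choice $A=\R^l$ compares the normalizing constants. With $1+\eta\coloneqq e^{6\varepsilon J}$ we conclude that
\begin{equation}\label{eq:twosided}
\nu(A)\le(1+\eta)\,\nu'(A^{\varepsilon J})\qquad\text{and}\qquad\nu'(A)\le(1+\eta)\,\nu(A^{\varepsilon J}).
\end{equation}

We remove the factor $1+\eta$ by isoperimetry. A log-concave law $\nu$ whose support has diameter at most $J$ satisfies
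\[
\nu(A^b)-\nu(A)\ge\frac bJ\min\{\nu(A),\,1-\nu(A^b)\}
\]
\citep{LovaszSimonovits}. Let $A$ be closed and $b\coloneqq\eta J$. If the minimum is $\nu(A)$, then $\nu(A^b)\ge(1+\eta)\nu(A)$, and~\eqref{eq:twosided} gives $\nu'(A^{b+\varepsilon J})\ge\nu(A)$. Otherwise $(1+\eta)(1-\nu(A^b))\le1-\nu(A)$. Let $D$ be the complement of $A^{b+\varepsilon J}$. Then $D^{\varepsilon J}$ is disjoint from $A^b$, and~\eqref{eq:twosided} gives $\nu'(D)\le1-\nu(A)$.

In both cases $\nu(A)\le\nu'(A^{b+\varepsilon J})$. As this holds for all closed~$A$, the theorem of \citet{Strassen} yields $w_\infty(\nu,\nu')\le b+\varepsilon J\le CJ^2\varepsilon$.
\end{proof}

Place the origin of $\R^k$ at the center of the John ellipsoid of~$K$. The polar body then satisfies $\vol K\cdot\vol K^\circ\le C$. Let $D(x)\coloneqq1-\inf\{u>0\colon x\in uK\}$ be the relative depth, a concave function from $K$ to $[0,1]$. Shrinking $L$ by the factor $1-h$ about a point $(0,y_0)\in L$ gives a set of probability at least $(1-h)^{k+l}e^{-hJ}\ge1-2hJ$, which projects onto $(1-h)K$. Hence
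\begin{equation}\label{eq:layer}
\Prob\bigl(D(X)\le h\bigr)\le2hJ,\qquad0<h\le1.
\end{equation}

The following is a form of the economic cap covering of \citet{BaranyLarman}. The exponent $(k-1)/2$, and the idea of obtaining it by pairing volumes in $K$ and~$K^\circ$, are known; see \citet{Arya}. We include a short proof of the version that we need.

\begin{lemma}[Covering a layer]\label{lem:cover}
Let $0<h\le1$ and $0<\varepsilon\le1/2$. The layer $\Lambda_h\coloneqq\{h/2<D\le h\}$ is covered by at most $Ch^{-(k-1)/2}\varepsilon^{-k}$ sets $x+\varepsilon E_x$, where $x\in\Lambda_h$ and $E_x$ is a centered ellipsoid with $x+E_x\subset K$.
\end{lemma}
\begin{proof}
By \citet[Chapter~2]{Nesterov}, $K$ has a self-concordant barrier $F$ with parameter $\vartheta\le C$. This is a $C^3$ function on $\operatorname{int}K$ with positive definite Hessian, for which the ellipsoids $E_x\coloneqq\{v\colon\nabla^2F(x)(v,v)\le1\}$ have the following properties:
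\begin{enumerate}
\item[(a)] $x+E_x\subset K$;
\item[(b)] $\frac12E_x\subset E_{x'}\subset2E_x$ whenever $x'\in x+\frac12E_x$;
\item[(c)] $\nabla F(x)\cdot(x'-x)\le\vartheta$ for all $x'\in K$.
\end{enumerate}
Consider pairwise disjoint sets $x+\frac\varepsilon8E_x$ with $x\in\Lambda_h$. By~(b), the integral of $\sqrt{\det\nabla^2F}$ over each is at least $c\,\varepsilon^k$. By~(a) and concavity, $D$ lies between $\frac12D(x)$ and $\frac32D(x)$ on such a set. All of them are thus contained in $\Lambda\coloneqq\{h/4\le D\le2h\}$, whose volume is at most $2kh\vol K$.

For $x\in\Lambda$ we have $x+\frac h4K\subset K$, so (c) gives $\nabla F(x)\in(4\vartheta/h)K^\circ$. Since $\nabla F$ is injective,
\[
\int_\Lambda\sqrt{\det\nabla^2F}\le\Bigl(\vol\Lambda\int_\Lambda\det\nabla^2F\Bigr)^{1/2}
\le\Bigl(2kh\vol K\cdot(4\vartheta/h)^k\vol K^\circ\Bigr)^{1/2}\le Ch^{-(k-1)/2}.
\]
This bounds the size of the family by $Ch^{-(k-1)/2}\varepsilon^{-k}$. Take a maximal family. For $x'\in\Lambda_h$, the set $x'+\frac\varepsilon8E_{x'}$ meets some member $x+\frac\varepsilon8E_x$. Applying (b) twice gives $E_{x'}\subset4E_x$, and so $x'\in x+\varepsilon E_x$.
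\end{proof}

\begin{proposition}[Two stages]\label{prop:two}
Suppose that $J\le C\log\delta^{-1}$. There is a two-stage tree with
\[
n_1\lesssim\delta^{-\max\{k,\,r(k-1)/2\}},\qquad n_2\lesssim\delta^{-l},\qquad N\lesssim\delta^{-\max\{k+l,\,r(k-1)/2\}},
\]
and a nested coupling of it with $(X,Y)$ in which the first-stage node is a function of $X$ and $\E d^r\lesssim\delta^r$.
\end{proposition}
\begin{proof}
Let $h$ run through those of the numbers $1,\frac12,\frac14,\dots$ that exceed~$\delta^r$. There are at most $C\log\delta^{-1}$ of them. Allot to the layer $\Lambda_h$ the accuracy
\begin{equation}\label{eq:allocation}
\varepsilon_h\coloneqq\tfrac12\,\delta\,h^{-1/r}\in[\delta/2,\,1/2].
\end{equation}
By Lemma~\ref{lem:cover}, we can partition $\Lambda_h$ into at most $Ch^{-(k-1)/2}\varepsilon_h^{-k}$ Borel cells, each contained in some $x+\varepsilon_hE_x$. Each cell of positive probability becomes a node with that probability and with value~$x$. Its kernel $\tilde\nu$ is obtained by rounding $\nu_x$ to a grid of mesh $\varepsilon_hJ$, and has at most $C\varepsilon_h^{-l}$ atoms. For every $x'$ in the cell, Lemma~\ref{lem:kernel} gives
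\[
|x'-x|+w_\infty(\nu_{x'},\tilde\nu)\le CJ^2\varepsilon_h.
\]
The rest of $K$ lies in $\{D\le\delta^r\}$. We represent it by one further scenario, an arbitrary point of~$L$.

Send $X$ to the node of its cell, and couple the kernels by a measurable choice of $w_r$-optimal couplings. This coupling is nested by Remark~\ref{rem:labels}. By~\eqref{eq:layer} and~\eqref{eq:allocation},
\[
\E d^r\le\sum_h2hJ\,(CJ^2\varepsilon_h)^r+2\delta^rJ\,(2J)^r\lesssim\delta^r.
\]
Clearly $n_2\le C\delta^{-l}$. The numbers $n_1$ and $N$ are at most $1+C\sum_hh^{-(k-1)/2}\varepsilon_h^{-a}$, with $a=k$ and $a=k+l$, respectively. Each summand is monotone in $h\in[\delta^r,1]$. Its values at the endpoints are $2^a\delta^{-r(k-1)/2}$ and $2^a\delta^{-a}$, which proves the claim.
\end{proof}

\subsection{Multistage trees}
Algorithm~\ref{alg:tree} lists the steps of the construction for $r>2$.

\begin{algorithm}[t]
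\caption{A tree for a log-concave process, $r>2$}\label{alg:tree}
\KwIn{A law $P$ as in Theorem~\ref{thm:upper} and an accuracy $\delta$}
Condition $P$ on a superlevel set of its density to make it $J$-regular, $J\le C\log\delta^{-1}$\;
Build stages $1,\dots,T-2$ from the quantile cells of Lemma~\ref{lem:quantile}, with $n=\lceil\delta^{-r/2}\rceil$\;
\ForEach{node at stage $T-2$}{
Choose a representative history in its cell\;
Attach the tree of Proposition~\ref{prop:two} for the law of $(\xi_{T-1},\xi_T)$ given that history\;
}
\KwOut{A tree with $\nd_r(P,\tilde P)\lesssim\delta$ and $N\lesssim\delta^{-\beta}$}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Assume $\E\xi=0$, and group the coordinates of $Z$, $I$ and $\bar S$ by stages. Since $S$ is triangular and $Z$ has independent coordinates, $\bar S_t$ is a function of $I_{:t}$. By Remark~\ref{rem:labels}, $(S(Z),\bar S)$ is a nested coupling of $P$ with a tree that has $n_t=n^{m_t}$. For $r\le2$, Lemma~\ref{lem:quantile} with $n=\lceil C/\delta\rceil$ proves the theorem. Let now $r>2$.

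\emph{Step 1: truncation.} Let $P'$ be $P$ conditioned on $L\coloneqq\{U\le J_0\}$, where $J_0\coloneqq C_1\log\delta^{-1}$ with a large constant~$C_1$. By Lemma~\ref{lem:tails}, $P'$ is $J$-regular with $J\coloneqq4(J_0+4m)$, and the total variation distance $\omega$ between $P$ and $P'$ is at most $2^me^{-J_0/2}$.

Couple the kernels maximally as long as the two histories agree, and independently afterwards; compare \citet{Eckstein}. This coupling is nested. By the triangle inequality, the $P$-average of the total variation distance between $P_t(\,\cdot\mid\xi_{:t-1})$ and $P'_t(\,\cdot\mid\xi_{:t-1})$ is at most~$2\omega$. The two paths therefore differ with probability at most $2T\omega$. Their moments of order $2r$ are bounded by Lemma~\ref{lem:tails}. The Cauchy--Schwarz inequality gives $\nd_r(P,P')^r\le C\sqrt\omega\le\delta^r$ for large~$C_1$. It thus suffices to approximate~$P'$, and from now on $S$, $\bar S$ and $\xi=S(Z)$ refer to this law. If $T=2$, Proposition~\ref{prop:two} applies directly and Step~2 is void.

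\emph{Step 2: representative histories.} Let $n\coloneqq\lceil\delta^{-r/2}\rceil$. Lemma~\ref{lem:quantile} gives $\E|\xi-\bar S|^2\le CJ^2\delta^r$. Write $Z=(Z_-,Z_+)$, where $Z_-$ comprises the first $T-2$ stages, and let $I_-$ be the cell of~$Z_-$. Given $I_-$, draw $Z_-'$ from the conditional law of $Z_-$, independently of~$Z$. Then $(Z_-',Z_+)$ has the same law and the same cell as~$Z$. Comparing both images with $\bar S$ gives
\[
\E|\xi-S(Z_-',Z_+)|^2\le CJ^2\delta^r.
\]
By Fubini's theorem, we may replace $Z_-'$ by a suitable fixed point $z_i$ in each cell~$i$. So $\xi'\coloneqq S(z_{I_-},Z_+)$ satisfies $\E|\xi-\xi'|^2\le CJ^2\delta^r$. The points $\xi$, $\xi'$ and $\bar S$ all lie in the convex set~$L$, which has diameter at most~$J$. Hence
\begin{equation}\label{eq:moments}
\E|\xi-\bar S|^r+\E|\xi-\xi'|^r\le CJ^r\delta^r.
\end{equation}

\emph{Step 3: the tree.} For $t\le T-2$ use the labels $I_t$ and the values $\tilde\xi_t\coloneqq\bar S_t$. Given $I_-=i$, the law of $(\xi'_{T-1},\xi'_T)$ is the conditional law under $P'$ at the history determined by~$z_i$, so it is $J$-regular. Attach to the node~$i$ the tree that Proposition~\ref{prop:two} provides for this law, with $k=m_{T-1}$ and $l=m_T$. Couple it with $(\xi'_{T-1},\xi'_T)$ as in that proposition, using an independent randomization at stage~$T$.

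We verify the conditions of Remark~\ref{rem:labels} for the filtration generated by $Z$ and this randomization. The process $\xi$ has the required kernels. For $t\le T-2$, the label $I_t$ is independent of the past. The node at stage $T-1$ is a function of $I_-$ and $Z_{T-1}$, so its law given the past depends on $I_-$ only. Given $Z_{:T-1}$, the variable $\xi_T'$ has the law $\nu_{\xi'_{T-1}}$ of the two-stage problem, so the leaf is distributed according to the kernel $\tilde\nu$ of the current node. The coupling $(\xi,\tilde\xi)$ is therefore nested. Furthermore,
\[
d(\xi,\tilde\xi)\le\sum_{t\le T-2}|\xi_t-\bar S_t|+\sum_{t\ge T-1}\bigl(|\xi_t-\xi_t'|+|\xi_t'-\tilde\xi_t|\bigr).
\]
By~\eqref{eq:moments}, Proposition~\ref{prop:two} and Step~1, we obtain $\nd_r(P,\tilde P)\lesssim\delta$.

The tree has $n_t=n^{m_t}\lesssim\delta^{-\alpha_t}$ for $t\le T-2$, and Proposition~\ref{prop:two} gives $n_t\lesssim\delta^{-\alpha_t}$ at the last two stages. The number of leaves satisfies
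\[
N\lesssim n^{m_{:T-2}}\,\delta^{-\max\{m_{T-1}+m_T,\ r(m_{T-1}-1)/2\}}\lesssim\delta^{-\beta}.
\]
Finally, run the construction with $c\,\delta(\log\delta^{-1})^{-C}$ in place of~$\delta$. This brings the error below $\delta$ and changes the counts by logarithmic factors only.
\end{proof}

\begin{remark}[Comparison with elementary trees]
The allocation~\eqref{eq:allocation} explains the gap in Corollary~\ref{cor:main}(ii). If $r(k-1)>2k$, the bound on the number of nodes at the penultimate stage is dominated by the outermost layer, where a bounded number of children per node suffices. The nodes in the bulk are fewer, but each receives of the order of $\delta^{-l}$ children. An elementary tree gives that many children to all nodes.
\end{remark}

\section{Conclusion}
For log-concave processes of bounded variance, the worst-case size of a scenario tree with nested error $\delta$ is $\delta^{-\beta}$, and that of an elementary tree is $\delta^{-\alpha}$, up to logarithmic factors. For $r\le2$, the branching orders $\delta^{-m_t}$ of \citet{PflugPichler2026} suffice without a Lipschitz condition and cannot be lowered. For $r>2$ and $T\ge3$ they are insufficient, even for a concave density bounded away from zero. Every stage before the last two then needs $\delta^{-rm_t/2}$ branches in the worst case, up to logarithmic factors.

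We have not determined the powers of the logarithm for $r>2$, or the dependence of the constants on the horizon and the dimensions. The lower bounds apply to randomly sampled trees, but the exact branching that independent sampling requires on this class remains open.

\end{document}
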